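# Two Budgets Make Natural Strategies with Recall NEXP-Hard to Minimize

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic HumanATL[F], a coalition follows rules guarded by regular expressions, subject to a complexity bound $k$ and to non-refillable budgets. Aruta, Improta, Malvone and Murano placed its model checking problem in PSPACE for unary bounds and left binary bounds open. We prove that, with numbers in binary, the least complexity $k$ of a winning strategy is NEXP-hard to approximate within $2^{(\log k)^{1-\varepsilon}}$, for every $\varepsilon\in(0,1)$. This holds for a reachability goal and a coalition of two agents with one budget each. The models are acyclic, turn-based, crisp and fully observable, and every action has a positive cost. With one budget, the exact problem on such models is only $\Sigma_2^P$-complete. We also classify model checking with recall, for the connectives $\min$, $\max$ and $1-x$, on acyclic models and on positive-cost models with unary resource bounds. On both classes it is $\Delta_3^P$-complete for unary $k$ and $\mathrm{P}^{\mathrm{NEXP}}$-complete for binary $k$.

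## 1 INTRODUCTION

Alternating-time Temporal Logic (Alur, Henzinger, and Kupferman 2002) asks whether a coalition can enforce a goal, however complicated or expensive its strategy may be. *Natural strategies* (Jamroga, Malvone, and Murano 2019) limit the complication: a strategy is a list of guarded actions of total size at most $k$. HumanATL[F] (Aruta et al. 2025) also limits the expense. Each agent pays for its actions from its own budget, the coalition may spend at most $b$, and goals have fuzzy values.

For strategies with recall, Theorem 4 of Aruta et al. gives a PSPACE upper bound when $k$ and $b$ are unary. This is the bound known without budgets, which suggests that budgets add little difficulty. Their paper gives no lower bound specific to recall and leaves the binary encoding open. That encoding matters to their tool, which returns a strategy of least complexity, because the least complexity can be exponential in the model.

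**Our Contribution.** We show that budgets change the problem in two ways. All results concern strategies with recall, and the upper bounds use the connectives $\min$, $\max$ and $1-x$.

First, a second budget makes minimization much harder. Consider acyclic, turn-based, crisp models with positive costs, in which every state has its own atom, and write numbers in binary. With one budget, deciding whether a winning strategy of complexity at most $k$ exists is $\Sigma_2^P$-complete (Theorem 3). With two budgets it is NEXP-complete (Theorem 2). It stays NEXP-hard with a gap of $2^{(\log k)^{1-\varepsilon}}$, even if the coalition is promised to have some winning strategy (Theorem 1). Since $\mathrm P\ne\mathrm{NEXP}$, this excludes polynomial-time approximation unconditionally.

Second, if no action is free, as in the drone scenarios of Aruta et al., their PSPACE bound improves to $\Delta_3^P$, and this is optimal. The following completeness results hold on acyclic models, and also on positive-cost models with unary $b$, when the number of agents is part of the input (Theorems 2 and 4).

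| | one strategic operator | full logic |
|---|---|---|
| $k$ unary | $\Sigma_2^P$ | $\Delta_3^P$ |
| $k$ binary | NEXP | $\mathrm P^{\mathrm{NEXP}}$ |

The obstacle is that nothing is hidden from the coalition, so no winning condition can force it to answer consistently across different plays. We make inconsistency expensive to describe instead. Inconsistent answers to a proof verifier let the opponent generate many different *keys*, and a final test charges the guards for every key that can occur.

**Related Works.** The PSPACE bound without budgets is due to Jamroga, Malvone, and Murano (2019). Belardinelli et al. (2022) prove PSPACE-completeness for a natural Strategy Logic, with hardness inherited from LTL[F]. Berthon et al. (2024) treat stochastic models. He et al. (2026) obtain $\mathrm P^{\mathrm{NEXP}}$-completeness for memoryless ATL on succinct models with imperfect information. Our hard models are explicit and observable.

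Without a bound on strategy size, reachability games with several budgets are PSPACE-complete (Brihaye and Goeminne 2023). We borrow their encoding of one equation by two budgets. Thus, on our models, the size bound alone and the budgets alone each give a problem in PSPACE.

Other ingredients also have precedents. Gruber and Holzer (2007) use rectangle covers to prove inapproximability of automaton size. Rule priorities require rectangle *lists*, which we bound by a variant of the elimination argument of Impagliazzo and Williams (2010). Counting the labels used by a prover is the idea behind Min-Rep (Kortsarz 2001), and Alekhnovich et al. (2001) amplify such counts by self-composition. Our nesting argument follows Krentel (1988) and Laroussinie, Markey, and Schnoebelen (2001).

**Outline.** Section 2 recalls models and strategies, and Section 3 the logic. Section 4 proves the results. Section 5 lists the cases that remain open.

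## 2 PRELIMINARIES

### Resource-Bounded Fuzzy Concurrent Game Structures

An rfCGS $G$ has finite sets of agents, atoms, actions and states $St$, and an initial state. It assigns a rational weight in $[0,1]$ to each atom at each state. It specifies which actions are available to each agent at each state, and lists the successor under every available joint action. Agent $a$ has a budget $res(a)\in\mathbb N$ and pays $consume(a,\alpha)\in\mathbb N$ for action $\alpha$. Every agent has an action that is available everywhere, as default rules require. We write $|G|$ for the length of the description of $G$.

A state is *terminal* if all its transitions are self-loops.

**Definition 1.** An rfCGS is

- *positive* if every action costs at least 1;
- *acyclic* if its only cycles are the loops at terminal states;
- *observable* if every state $v$ has an atom $[v]$ of weight 1 at $v$ and 0 elsewhere;
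- *plain* if it has these three properties, all weights are 0 or 1, and at each state at most one agent has more than one available action.

### Natural Strategies

A *condition* is a Boolean formula over atoms. We assume that satisfaction of a condition at a state is two-valued, decidable in polynomial time, and classical on weights 0 and 1. A *guard* is a regular expression over conditions. A history matches a guard if it satisfies, state by state, some word of the guard's language.

A *natural strategy with recall* is a list of rules (guard, action) whose last guard is $\top^*$. The action of a rule must be available at the end of every history that matches its guard. The agent follows the first matching rule. The *complexity* of a collective strategy is the total number of symbols in its members' guards. Constant factors in this count play no role below.

## 3 HumanATL[F]

**Resource-Bounded Strategies.** Costs accumulate along a path, as in Theorem 1 and Proposition 2 of Aruta et al. With positive costs, charging has to stop somewhere. We charge every step taken from a non-terminal state. Our lower bounds are unchanged if charging stops at the goal instead, as it does in their examples.

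A strategy for a coalition $A$ is *feasible* from a state if, on every outcome, each $a\in A$ pays at most $res(a)$ and the coalition pays at most $b$ in total.

**Syntax and Semantics.** Formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\gamma,\qquad \gamma::=\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi .$$

The connectives denote $1-x$, $\min$ and $\max$, and $\mathbf F$ is derived as usual. Suppose the arguments of $\gamma$ have values $f_1(j)$ and $f_2(j)$ at position $j\ge1$ of a path. The path then has value

- $f_1(2)$ for $\mathbf X$;
- $\max_j\min\bigl(f_2(j),\min_{i<j}f_1(i)\bigr)$ for $\mathbf U$;
- $\min_j\max\bigl(f_2(j),\max_{i<j}f_1(i)\bigr)$ for $\mathbf R$.

The strategic operator takes the maximum, over feasible strategies of complexity at most $k$, of the minimum value of an outcome. The empty maximum is 0.

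*Model checking* asks whether a formula has value at least a given rational $\theta$ at a given state. The fragment 1HumanATL[F] consists of the formulas $\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\gamma$ with no strategic operator inside $\gamma$. We study two classes of instances:

- **Acy**: the model is acyclic, and costs and budgets may be binary.
- **Pos**: the model is positive, and every $b$ is unary.

**Example 1.** Two drones fly $n$ legs. On leg $i$ one of them carries a parcel at extra cost $M_i$. Let $x_i=1$ if the first drone carries it, and $x_i=0$ otherwise. If their spare charges are $\kappa$ and $\sum_iM_i-\kappa$, both arrive exactly when $\sum_iM_ix_i=\kappa$. Two budgets can therefore test an equation whose partial sums no state records.

## 4 MODEL CHECKING

We begin with upper bounds, then construct the hard games. We apply them first to one strategic operator and then to the full logic.

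### 4.1 Upper Bounds

**Proposition 1.** *On Acy and on Pos, model checking 1HumanATL[F] is in $\Sigma_2^P$ for unary $k$ and in NEXP for binary $k$. For the full logic it is in $\Delta_3^P$ and $\mathrm P^{\mathrm{NEXP}}$, respectively.*

*Proof.* Assume $\theta>0$. If $A=\emptyset$, thresholding the arguments leaves a CTL query. Otherwise let $H=|St|$ on Acy and $H=b$ on Pos. Every outcome of a feasible strategy is in a terminal state after $H$ steps.

Guess a strategy of complexity at most $k$. Check that its actions are available, by reachability in the product of $G$ with the nondeterministic automaton of each guard. Then consider every sequence of $H$ joint actions consistent with the strategy. Check that it ends in a terminal state, respects the budgets, and determines a path of value at least $\theta$.

Each check takes time polynomial in the input length and $k$. For unary $k$ this is a $\Sigma_2^P$ procedure. For binary $k$, enumerating the exponentially many sequences gives a NEXP procedure.

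Evaluate nested formulas bottom-up. The value of a strategic subformula is 0 or a value of one of its arguments at some state. So polynomially many oracle calls determine it at all states. ∎

We say that an operator has *one budget* if $|A|=1$, or if $res(a)\ge b$ for all $a\in A$.

**Proposition 2.** *There is a constant $c$ such that, on positive observable models, an operator with one budget has the same value for all $k\ge c|A||St|^2$.*

*Proof.* Let $A\neq\emptyset$ and fix $\theta>0$. Let $S_i$ be the set of states where the $i$-th argument has value at least $\theta$. Put $D=St$ for $\mathbf X$, $D=S_2$ for $\mathbf U$, and $D=S_1$ for $\mathbf R$. Flag a position of a path if some strictly earlier state lies in $D$.

A path that reaches a terminal state has value at least $\theta$ exactly when every unflagged position satisfies the following:

- for $\mathbf X$, the next state is in $S_1$;
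- for $\mathbf U$, the state is in $S_2$, or is non-terminal and in $S_1$;
- for $\mathbf R$, the state is in $S_2$.

The coalition thus plays a reachability game on $St\times\{0,1\}$ with local constraints, and only its total cost is bounded. Let $V$ be the least worst-case cost of winning from a position, over arbitrary strategies. At each non-terminal position with finite $V$, choose a joint action whose cost plus the largest value of a successor equals $V$. Costs are positive, so $V$ strictly decreases, and this positional strategy wins at optimal cost.

Each agent implements it with two guards for each state $v$, in this order:

$$\top^*\cdot\Bigl(\bigvee_{v'\in D}[v']\Bigr)\cdot\top^*\cdot[v],\qquad\top^*\cdot[v].$$

The first is omitted if $D=\emptyset$. The total complexity is $O(|A||St|^2)$. ∎

### 4.2 From Bit Games to Budgets

In a *bit game*, Boolean variables $x_1,\dots,x_n$ are set in order, each by its owner, Eve or Adam. Eve wins if a given NAND circuit outputs 1. A strategy $\sigma$ for Eve consists of a function $\sigma_i:\{0,1\}^{i-1}\to\{0,1\}$ for each of her variables. We measure it in two ways.

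An *ordered formula* is either a constant or is built from literals by $\vee$ and $\wedge$. In each conjunction $F\wedge F'$, all variables of $F$ must precede all variables of $F'$. Its size is its number of literal occurrences. Let $\mathrm{size}(\sigma)$ be the least total size of ordered formulas for the $\sigma_i$.

Disjunctive normal form gives size at most $h2^h$ for any function of $h$ variables. The parity of $h$ variables has size at most $4h^2$: split them into halves, write "odd" as (odd $\wedge$ even) $\vee$ (even $\wedge$ odd), treat "even" likewise, and recurse.

A *rectangle list* for $f:X\times Z\to\{0,1\}$ is a sequence of sets $X_j\times Z_j$ covering $X\times Z$, each with a colour in $\{0,1\}$. The first set containing $(x,z)$ must have colour $f(x,z)$. For $1\le h<i$, view $\sigma_i$ as a function of the two blocks $x_1\dots x_h$ and $x_{h+1}\dots x_{i-1}$. Let $\mathrm{rect}(\sigma)$ be the maximum, over $i$ and $h$, of the least length of a rectangle list for this function.

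Our models have one agent outside the coalition $A$ and come in two formats.

- In the *two-agent format*, $|A|=2$, and costs and budgets are binary.
- In the *unary format*, costs lie in $\{1,2,3\}$, and $|A|$ and all budgets are polynomially bounded.

A natural strategy is *successful* if it is feasible and enforces $\mathbf F\,win$.

**Proposition 3.** *There is a constant $c_0$ with the following property. From a bit game one can construct in polynomial time, in either format, a plain model $G$, a coalition $A$ and a bound $b$ such that:*

*(a) every winning $\sigma$ is implemented by a successful natural strategy of complexity at most $c_0(\mathrm{size}(\sigma)+|G|)$;*

*(b) every successful natural strategy of complexity $K$ implements a winning $\sigma$ with $\mathrm{rect}(\sigma)\le K$.*

*Proof.* **Equations.** Process the gates in topological order. For a gate with inputs $y,y'$, append two variables $g,g'$ owned by Eve, and the equation

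$$y+y'+2g+g'=3 .$$

For given $y,y'$ this has exactly one Boolean solution, and in it $g=\neg(y\wedge y')$. Use $g$ as the output of the gate. Add an equation setting the circuit's output to 1. Let $x_1,\dots,x_N$ be all the variables.

For the unary format, keep this system. For the two-agent format, multiply the $e$-th equation by $6^e$ and add them all. Both sides of each original equation lie in $\{0,\dots,5\}$, so the resulting single equation is equivalent to the system. In either case write the equations as $\sum_iM_{e,i}x_i=\kappa_e$.

**The model.** For each equation $e$, the coalition has agents $e^+$ and $e^-$. One member, the *leader*, moves for Eve. The opponent moves for Adam. The action *idle* is always available to everyone, and other actions are available only where stated.

The states are the terminal states $win$ and $lose$, together with the following, for $i\le N$, $\beta\in\{0,1\}$ and $a\in A$.

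- At $choose_i$, the owner of $x_i$ selects $\beta=0$ by *idle* or $\beta=1$ by the action *one*. Play then enters a chain of states $pay_{i,\beta,a}$, one for each $a\in A$.
- At $pay_{i,\beta,a}$, agent $a$ advances along the chain by the action $spend_{i,\beta}$. If $a$ idles, play goes to $lose$.
- The chain leads to $set_{i,\beta}$. From there play goes to $choose_{i+1}$, or to $win$ if $i=N$.

The initial state is $choose_1$, and each state has its own atom. The action $spend_{i,\beta}$ costs $1+M_{e,i}\beta$ for $e^+$ and $1+M_{e,i}(1-\beta)$ for $e^-$. All other actions cost 1.

Every path to $win$ has $T=N(|A|+2)$ steps. Put

$$res(e^+)=T+\kappa_e,\qquad res(e^-)=T+\sum_iM_{e,i}-\kappa_e,\qquad b=\sum_{a\in A}res(a).$$

As in Example 1, a path to $win$ respects the budgets exactly when its bits satisfy all the equations.

**(a)** Extend $\sigma$ to the appended variables by their unique correct values. Each has an ordered formula of size at most 8. Give each agent $a$ the rules $(\top^*\cdot[pay_{i,\beta,a}],\,spend_{i,\beta})$, and let everyone idle by default.

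Translate a non-constant ordered formula $F$ into an expression $E_F$. Replace the literal "$x_j=\beta$" by $\top^*\cdot[set_{j,\beta}]$, disjunction by union, and conjunction by concatenation. If $F$ is the formula for $\sigma_i$, give the leader the rule

$$(E_F\cdot\top^*\cdot[choose_i],\ \mathit{one}).$$

For the constant 1 omit $E_F$, and for the constant 0 omit the rule.

A history from $choose_1$ to $choose_i$ visits $set_{1,x_1},\dots,set_{i-1,x_{i-1}}$ in order, and no other $set$ state. Every term in the distributive expansion of $F$ lists its variables in increasing order. So the history matches the guard exactly when $F$ is true. The strategy is therefore successful, and its complexity is as claimed.

**(b)** Each string $x_1\dots x_{i-1}$ determines a history ending in $choose_i$. Let $\sigma_i$ be 1 when the leader's first matching rule on this history prescribes *one*. All outcomes reach $win$ within the budgets, so their bits satisfy the equations. Hence $\sigma$ is winning.

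Fix $1\le h<i$ and cut the history after $set_{h,x_h}$. Each part depends only on its own block of bits. The position automaton of a guard has an initial state and one state per occurrence of a condition. After a nonempty prefix, every run is in a state of the second kind.

For such a state $o$, let $X_o$ contain the first blocks whose part of the history can lead to $o$. Let $Z_o$ contain the second blocks whose part can lead from $o$ to acceptance. The guard matches exactly on $\bigcup_oX_o\times Z_o$.

List these rectangles in the order of the leader's rules, with colour 1 exactly when the rule prescribes *one*. This is a rectangle list for $\sigma_i$ of length at most $K$. ∎

The proof of (b) does not depend on which atoms the guards use.

### 4.3 Games That Charge for Inconsistency

Identify $\{0,1\}^m$ with the field $\mathbb F_{2^m}$, linearly over $\mathbb F_2$. This field can be constructed in deterministic time polynomial in $m$ (Shoup 1990). Define

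$$g(y)=(1,y,\dots,y^{m-1})\in\mathbb F_2^{m^2}.$$

By the Vandermonde determinant, the images of any $m$ distinct elements are linearly independent over $\mathbb F_{2^m}$, hence over $\mathbb F_2$. This is the usual construction of $m$-wise independent bits. Inner products below are over $\mathbb F_2$.

**Proposition 4.** *Let $Y\subseteq\{0,1\}^m$. Every rectangle list for $(y,z)\mapsto\langle g(y),z\rangle$ on $Y\times\{0,1\}^{m^2}$ has length at least $|Y|/m$.*

*Proof.* Initially all rows $y$ and columns $z$ are *live*. Process the rectangles in order. If $X_j$ contains fewer than $m$ live rows, delete those rows. Otherwise delete the live columns in $Z_j$. Either way, no live pair remains in the processed rectangle.

So, when a rectangle is reached, the function equals its colour on all its live pairs. In the second case, the deleted columns therefore satisfy $m$ independent affine equations. They form at most a $2^{-m}$ fraction of all columns.

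The list covers every pair, so in the end all rows or all columns are deleted. The former takes at least $|Y|/m$ rectangles. The latter takes at least $2^m\ge|Y|$. ∎

We use the following form of the theorem of Babai, Fortnow, and Lund (1991). See Arora and Barak (2009, Chapter 11) for the non-adaptive formulation.

> For every $L\in\mathrm{NEXP}$ there is a polynomial-time verifier that uses $r$ random bits and makes $q$ non-adaptive queries to a binary proof $\pi$, where $r$ and $q$ are polynomials in the input length. On inputs in $L$, some proof is accepted for every random string. On other inputs, every proof is rejected for at least half of the random strings.

**Proposition 5.** *Let $\varepsilon\in(0,1)$. Let $L\in\mathrm{NEXP}$ consist of pairs $(w,u)$, where $|u|$ is a fixed polynomial in $|w|$, possibly zero. From $w$ one can compute in polynomial time a bit game in which Eve first chooses $u$, its model $G$ in either format, and a number $k$, such that:*

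*(a) if $(w,u)\in L$, some winning $\sigma$ opens with $u$ and has $c_0(\mathrm{size}(\sigma)+|G|)\le k$;*

*(b) if $(w,u)\notin L$, every winning $\sigma$ that opens with $u$ has $\mathrm{rect}(\sigma)>k\cdot2^{(\log k)^{1-\varepsilon}}$;*

*(c) Eve has a winning strategy.*

*If $L\in\Sigma_2^P$, then (a) and (b) can be achieved with $k$ polynomial in $|w|$.*

*Proof.* **The verifier.** Take a verifier for $L$. Add two queries to one fixed position, and make it accept also whenever their answers differ. No proof triggers this clause, but now every random string has some accepted answer vector. Add ignored queries until $q$ is a power of two.

Let $\Omega=\{0,1\}^r\times\{1,\dots,q\}$, encoded by $\lambda=r+\log q$ bits. For $(\rho,j)\in\Omega$, let $pos(\rho,j)$ be the $j$-th position queried on input $(w,u)$ with random string $\rho$.

**The game.** Eve chooses $u$. Then $R$ rounds are played, with $R$ fixed below. In round $\tau$:

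1. Adam chooses $\rho_\tau\in\{0,1\}^r$.
2. Eve chooses answers $a_\tau\in\{0,1\}^q$.
3. Adam chooses $j_\tau\in\{1,\dots,q\}$, an element $\omega_\tau\in\Omega$, and a bit $\beta_\tau$.

Adam is *fair* in this round if $pos(\omega_\tau)=pos(\rho_\tau,j_\tau)$ and $\beta_\tau=a_\tau[j_\tau]$. He can always be fair, by taking $\omega_\tau=(\rho_\tau,j_\tau)$ and copying Eve's answer. The *key* of the play is

$$y=(\omega_1,\beta_1,\dots,\omega_R,\beta_R)\in\{0,1\}^m,\qquad m=R(\lambda+1).$$

Finally, Adam chooses $z\in\{0,1\}^{m^2}$ and Eve chooses one bit.

Eve wins if Adam was ever unfair. Otherwise she wins exactly when the verifier accepts every pair $(\rho_\tau,a_\tau)$ and her last bit is $\langle g(y),z\rangle$. A circuit for this condition can be built in time polynomial in $|w|+R$. Let $G$ be the model from Proposition 3, and put

$$k=c_0(6m^4+|G|)\,|\Omega|^R .$$

Eve can always give accepted answers and the correct last bit, which proves (c).

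**(a)** Let $\pi$ be a proof that is always accepted on $(w,u)$. Eve plays $u$ and answers according to $\pi$. Each answer bit depends only on the current $\rho_\tau$. The formulas for these bits have total size at most $Rqr2^r\le m|\Omega|$.

If Adam is always fair, the key belongs to

$$Y_\pi=\{y:\beta_\tau=\pi(pos(\omega_\tau))\text{ for all }\tau\},$$

which has $|\Omega|^R$ elements. For her last bit Eve uses

$$\bigvee_{y\in Y_\pi}\bigl(\text{the key is }y\ \wedge\ \langle g(y),z\rangle=1\bigr).$$

For fixed $y$, the second conjunct is a parity of at most $m^2$ bits of $z$. So this is an ordered formula of size at most $(m+4m^4)|\Omega|^R$. The strategy wins and has size at most $6m^4|\Omega|^R$, which proves (a).

**(b)** Let $(w,u)\notin L$, and let $\sigma$ be a winning strategy that opens with $u$. Call a prefix $(\omega_1,\beta_1,\dots,\omega_\tau,\beta_\tau)$ *realized* if it arises from $\tau$ fair rounds consistent with $\sigma$. We claim that, for $\tau<R$, each realized prefix has at least $|\Omega|(1+\frac1{2q})$ realized extensions by one round.

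Fix one partial play that realizes the prefix. Let $a(\rho)$ be Eve's answer if Adam next chooses $\rho$. The verifier accepts $(\rho,a(\rho))$, since otherwise Adam would win by staying fair. For a proof position $p$, put

$$B_p=\{a(\rho)[j]:pos(\rho,j)=p\}.$$

Every pair $(\omega,\beta)$ with $\beta\in B_{pos(\omega)}$ gives a realized extension, and each set $B_{pos(\omega)}$ is nonempty.

Choose a proof $\pi$ with $\pi(p)\in B_p$ whenever $B_p\ne\emptyset$. At least $2^{r-1}$ strings $\rho$ reject $\pi$. For each of them, the accepted vector $a(\rho)$ differs from the answers of $\pi$ at some index $j$, so $|B_{pos(\rho,j)}|=2$. Hence

$$\sum_{\omega\in\Omega}|B_{pos(\omega)}|\ \ge\ |\Omega|+2^{r-1}=|\Omega|\Bigl(1+\frac1{2q}\Bigr),$$

as claimed.

Since $(1+\frac1{2q})^{2q}\ge2$, the set $Y$ of realized keys has at least $|\Omega|^R2^{R/(2q)}$ elements. For each $y\in Y$, fix a partial play that realizes it. After this play, Eve's last bit must be $\langle g(y),z\rangle$ for every $z$.

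Split the variables just before $z$, and restrict a rectangle list for her last bit to these plays. Proposition 4 gives

$$\mathrm{rect}(\sigma)\ \ge\ |\Omega|^R\,2^{R/(2q)}/m .$$

It remains to choose $R$. Let $n=|w|+n_0$ for a constant $n_0\ge2$. Fix $c\ge1$, independent of $n_0$, with $q,\lambda\le n^c$. Set $R=n^C$ for an integer $C>2c/\varepsilon$. Both $m$ and $|G|$ are polynomial in $n$, so

$$\log\frac{\mathrm{rect}(\sigma)}k\ge\tfrac12n^{C-c}-O(\log n),\qquad\log k\le n^{C+c}+O(\log n).$$

As $(C+c)(1-\varepsilon)<C-c$, a large enough $n_0$ gives (b).

**The case $L\in\Sigma_2^P$.** Write membership as $\exists v\,\forall v'\,P(w,u,v,v')$, with $P$ decidable in polynomial time. Use the game in which Eve chooses $u$ and $v$, Adam chooses $v'$, and Eve wins if $P$ holds. Put $k=c_0|G|$. If $(w,u)\in L$, a strategy made of constants wins. Otherwise no winning strategy opens with $u$. ∎

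### 4.4 1HumanATL[F] Model Checking

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Given a plain model, a coalition of two agents, and bounds $b$ and $k$, with all numbers in binary, it is NEXP-hard to distinguish between the following cases:*

1. *some successful natural strategy has complexity at most $k$;*
2. *successful natural strategies exist, but all have complexity greater than $k\cdot2^{(\log k)^{1-\varepsilon}}$.*

*The same holds with costs in $\{1,2,3\}$ and unary budgets if the size of the coalition is unbounded.*

*Proof.* Apply Proposition 5, with $u$ empty, to an arbitrary language in NEXP. For members, part (a) and Proposition 3(a) give case 1. For non-members, part (b) and Proposition 3(b) give the lower bound in case 2. A successful strategy exists by part (c) and Proposition 3(a). The two versions correspond to the two formats. ∎

**Theorem 2.** *On each of Acy and Pos, model checking 1HumanATL[F] is $\Sigma_2^P$-complete for unary $k$ and NEXP-complete for binary $k$. Hardness holds on plain models, and on Acy a coalition of two agents suffices.*

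*Proof.* Membership is Proposition 1. For hardness, use the formula $\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\mathbf F\,win$ with $\theta=1$. Theorem 1 handles binary $k$. For unary $k$, combine the $\Sigma_2^P$ case of Proposition 5 with Proposition 3. The two-agent format lies in Acy, and the unary format lies in Pos. ∎

The next result shows what happens without the second budget.

**Theorem 3.** *On plain models, model checking 1HumanATL[F] with one budget is $\Sigma_2^P$-complete, whether numbers are unary or binary.*

*Proof.* By Proposition 2, we may replace $k$ by $\min(k,c|A||St|^2)$. Proposition 1 then gives membership.

For hardness, take the bit game of a sentence $\exists v\,\forall v'\,P$. Let $x_1,\dots,x_N$ and the equations be those of the unary format in Proposition 3. The coalition now consists of the leader alone. For any fixed $v$, the leader's rules for choosing bits, together with the default rule, have complexity $O(N)$. Let $k=O(N)$ be such a bound.

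Build $k+1$ identical *branches* for each equation. A branch consists of the states $choose_i$ and $set_{i,\beta}$, without payment states, each paired with the partial sum of that equation. This sum is at most 5. The branch ends in $win$ if the equation holds and in $lose$ otherwise. At a new initial state, the opponent selects a branch. All actions cost 1, and the budget is $2N+1$, which no play exceeds.

The atoms for $choose_i$ and $set_{i,\beta}$ are now shared across all branches and partial sums. Each state also receives a private atom, so the model is plain.

If the sentence is true, the rules above use only shared atoms and win every branch. Conversely, a strategy of complexity at most $k$ mentions at most $k$ atoms. So each equation has a branch none of whose private atoms is mentioned. On these branches the strategy makes the same choices in response to the same bits. If it is successful, those choices satisfy all the equations for every $v'$, so the sentence is true. ∎

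### 4.5 HumanATL[F] Model Checking

**Theorem 4.** *On each of Acy and Pos, model checking HumanATL[F] is $\Delta_3^P$-complete for unary $k$ and $\mathrm P^{\mathrm{NEXP}}$-complete for binary $k$. Hardness holds on plain models, and on Acy coalitions of at most two agents suffice.*

*Proof.* Membership is Proposition 1. For hardness, let $\mathcal C$ be $\Sigma_2^P$ or NEXP. Consider a polynomial-time machine that makes exactly $p-1$ queries to an oracle in $\mathcal C$, where $p$ is a polynomial in the length of its input $w$.

For $u\in\{0,1\}^p$, run the machine with answers $u_1,\dots,u_{p-1}$. Put $(w,u)\in L$ if every query answered 1 belongs to the oracle, and $u_p=1$ only if this run accepts. Then $L\in\mathcal C$. The lexicographically greatest $u^*$ with $(w,u^*)\in L$ consists of the true answers followed by the machine's verdict. By maximality,

$$u_j^*=1\iff\exists u:\ (w,u)\in L,\ \ u_j=1,\ \text{ and }u_i\ge u_i^*\text{ for all }i<j.\tag{1}$$

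Obtain $G$, $A$, $b$ and $k$ from Propositions 3 and 5. Take copies $G_1,\dots,G_p$ of $G$ that share agents, actions, costs, budgets and terminal states.

In $G_j$, for each $i\le j$, give the opponent an extra action at $set_{i,0}$, called a *challenge*, of cost 1. It leads to a new state $ask_i$ if $i<j$, and to $lose$ if $i=j$. At $ask_i$, the leader moves to $lose$ by *idle*, or to the initial state of $G_i$ by *one*.

Give every state its own atom. Let the atom $ask$ mark the states $ask_i$, and let $init$ mark the initial states of the copies. The index decreases whenever play changes copy, so the model is plain. Let $\varphi_0$ be false, and define

$$\varphi_h=\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\Bigl(\neg ask\ \mathbf U\ \bigl(win\vee(ask\wedge\langle\!\langle\emptyset\rangle\!\rangle^{\le0}_{\le0}\mathbf X\,\neg(init\wedge\varphi_{h-1}))\bigr)\Bigr).$$

We show by induction on $h\le p$ that, for $1\le j\le h$, the formula $\varphi_h$ holds at the initial state of $G_j$ exactly when $u_j^*=1$. For $i<j$, the induction hypothesis says that the right argument of $\mathbf U$ holds at $ask_i$ exactly when $u_i^*=0$.

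Suppose $u_j^*=1$. Use the strategy opening with $u^*$ given by Propositions 5(a) and 3(a), written with the atoms of $G_j$. Unchallenged outcomes reach $win$ within the budgets. A challenge can occur only at some $i<j$ with $u_i^*=0$. The goal then holds at $ask_i$, and the default rule ends the play. From $set_{i,0}$ this takes two steps of cost 1, whereas an unchallenged continuation has at least two steps. So the budgets are respected.

Conversely, suppose a strategy witnesses $\varphi_h$. Its unchallenged outcomes stay in $G_j$ and reach $win$ within the budgets. The proof of Proposition 3(b) yields a winning $\sigma$ with $\mathrm{rect}(\sigma)\le k$. By Proposition 5(b), its opening $u$ satisfies $(w,u)\in L$.

We have $u_j=1$, since otherwise a challenge leads to $lose$. If $u_i=0$ for some $i<j$, a challenge leads to $ask_i$. The left argument of $\mathbf U$ fails there, so the right one must hold, and hence $u_i^*=0$. By (1), $u_j^*=1$.

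Thus the machine accepts exactly when $\varphi_p$ holds at the initial state of $G_p$. Each $\varphi_h$ contains $\varphi_{h-1}$ once, so the reduction is polynomial. ∎

## 5 CONCLUSION

With positive costs, unary bounds and the standard fuzzy connectives, the PSPACE bound for HumanATL[F] with recall improves exactly to $\Delta_3^P$. With binary bounds, two budgets make the search for a simple strategy NEXP-hard on plain models, even approximately. So the PSPACE bound extends to binary bounds on these models only if $\mathrm{PSPACE}=\mathrm{NEXP}$. Neither fuzziness, hidden information nor long plays are needed for this hardness.

Two cases are not settled here. For positive models with cycles and with both $k$ and $b$ in binary, one operator is NEXP-hard, but plays may be exponentially long and the procedure of Proposition 1 gives only $\mathrm{NEXP}^{\mathrm{NP}}$. Our NEXP lower bound also does not cover a fixed number of agents with unary budgets.

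## References

- Alekhnovich, M.; Buss, S.; Moran, S.; and Pitassi, T. 2001. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66.
- Alur, R.; Henzinger, T. A.; and Kupferman, O. 2002. Alternating-time temporal logic. *J. ACM* 49.
- Arora, S.; and Barak, B. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.
- Aruta, M.; Improta, F.; Malvone, V.; and Murano, A. 2025. When natural strategies meet fuzziness and resource-bounded actions (extended version). arXiv:2512.20457.
- Babai, L.; Fortnow, L.; and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1.
- Belardinelli, F.; Jamroga, W.; Malvone, V.; Mittelmann, M.; Murano, A.; and Perrussel, L. 2022. Reasoning about human-friendly strategies in repeated keyword auctions. arXiv:2201.09616.
- Berthon, R.; Katoen, J.-P.; Mittelmann, M.; and Murano, A. 2024. Natural strategic ability in stochastic multi-agent systems. arXiv:2401.12170.
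- Brihaye, T.; and Goeminne, A. 2023. Multi-weighted reachability games and their application to permissiveness. arXiv:2308.09625.
- Gruber, H.; and Holzer, M. 2007. Inapproximability of nondeterministic state and transition complexity assuming P ≠ NP. *DLT*.
- He, Y.; Mittelmann, M.; Murano, A.; and Thielscher, M. 2026. The complexity of verifying strategic abilities in succinct multiagent systems. arXiv:2610.18249.
- Impagliazzo, R.; and Williams, R. 2010. Communication complexity with synchronized clocks. *CCC*.
- Jamroga, W.; Malvone, V.; and Murano, A. 2019. Natural strategic ability. *Artificial Intelligence* 277.
- Kortsarz, G. 2001. On the hardness of approximating spanners. *Algorithmica* 30.
- Krentel, M. W. 1988. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36.
- Laroussinie, F.; Markey, N.; and Schnoebelen, Ph. 2001. Model checking CTL⁺ and FCTL is hard. *FoSSaCS*.
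- Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54.
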